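# Optimal networked data selection via pipelined online rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network often need to decide which of them hold the $k$ most informative data points. We determine, up to constant factors, how many communication rounds this takes. Suppose that the network has $n$ agents and diameter $D$, and that scores and messages have $b\ge 8\log n$ bits. The worst-case number of rounds is $\Theta(D\lceil \log k/\log(D\log k)\rceil)$ for deterministic algorithms and $\Theta(D\lceil \log k/\log(Db)\rceil)$ for randomized ones. The deterministic complexity depends neither on the number of agents nor on the resolution of the scores. For the median of scores of arbitrary precision, the best previous deterministic bound was $O(D\log_D^2 n)$, due to Kuhn, Locher and Wattenhofer. In their comparison-based model, we match their $\Omega(D\log_D n)$ lower bound deterministically whenever $D\ge(\log n)^{1+\Omega(1)}$. The main algorithmic tool is an online rounding rule that lets an agent merge quantile summaries while they are still arriving. Our lower bounds allow arbitrary encodings of the messages.

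## I. Introduction

Sensor networks, robot teams and federated learning systems produce far more data than they can upload. A common remedy is to give each data point an informativeness score and to upload only the points with the $k$ largest scores. When the scores are scattered over a peer-to-peer network, the main cost of finding these points is the number of communication rounds.

We study the setting of Zhang and Vasconcelos [1]. Each of $n$ agents holds a score and communicates with its neighbors in a connected graph. In one round, a link carries one number of the same precision as a score. At the end, every agent must know whether its score is among the $k$ largest.

### A. Motivation

The goal in [1] is a selection method that is as fast as possible and that scales with the network. The method proposed there minimizes a smoothed pinball loss. For distinct scores, the leading term of its iteration bound grows like $n^2/\Delta^2$, where $\Delta$ is the resolution of the scores. This raises the question of which dependence on $n$, $\Delta$ and $k$ is inherent in the problem.

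The strongest general answer so far is due to Kuhn, Locher and Wattenhofer [2]. For networks of diameter $D$, they gave a randomized algorithm with $O(D\log_D n)$ rounds and a deterministic one with $O(D\log_D^2 n)$ rounds. They also proved a lower bound of $\Omega(D\log_D n)$ for algorithms that use scores only through comparisons. To our knowledge, the deterministic gap has remained open since 2007. Moreover, their lower bound does not cover methods that compute with the scores, as optimization methods do.

### B. Contributions

Let $b$ be the number of bits in a score, so that $\Delta=2^{-b}$ after normalization.

1. We give a deterministic algorithm that uses
$$O\Big(D\Big\lceil \frac{\log k}{\log (D\log k)}\Big\rceil\Big)$$
rounds, whatever the values of $n$ and $b$. This matches the randomized bound of [2] or improves on it.

2. We prove that every deterministic algorithm needs this many rounds, however long the scores and messages are.

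3. We show that the randomized complexity is $\Theta(D\lceil\log k/\log(Db)\rceil)$. Randomization can therefore save an unbounded factor, even when $b=\Theta(\log n)$.

4. In the comparison-based model of [2], we obtain $O(D\lceil\log_D k\rceil)$ deterministic rounds when $D\ge(\log k)^{1+\eta}$, for any fixed $\eta>0$. For the median, this is optimal. For smaller diameters we do not close the gap in that model, but we reduce it to a factor $O((\log\log n)^2)$.

### C. Related Work

Two elementary methods complement [2]. Forwarding the $k$ largest scores along a tree takes $O(D+k)$ rounds, and a $D$-ary search over the range of the scores takes $O(D\lceil b/\log D\rceil)$ rounds. Optimal quantile algorithms are also known for uniform gossip on the complete graph [3], which is a different model.

Our algorithms repeatedly bracket the target between two pivots, as in Floyd and Rivest [4] and Munro and Paterson [5]. Merging summaries by weight class comes from [5] and from the sensor network algorithm of Greenwald and Khanna [6]. The latter bounds the traffic per agent. To bound the number of rounds, we must also keep each agent from waiting for its children's complete summaries. Alternating between discarding candidates and extending a common prefix resembles Karchmer's two-party median protocol; see [7], [8].

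Our rounding rule is related to the quota method of apportionment [9] and to chairman assignment [10], which control the error at individual points. Online interval discrepancy has been studied for random arrivals [11], [12]. Here the arrivals are adversarial and all half-lines must be controlled, but the rule may reuse any point that it has seen.

The encoding of tree pointer jumping as a median problem comes from streaming and communication lower bounds [13]; see also [14]. Our randomized lower bound adapts the standard round elimination argument [15], [13]. That argument weakens as messages get longer. The deterministic lower bound needs a different construction, in which the pointers are hidden in comparisons between long strings.

### D. Paper Organization

Section II presents the rounding rule, and Section III defines the problem. Section IV develops the pipelined procedures that Section V turns into selection algorithms. Section VI proves the lower bounds and states the resulting complexity. Section VII concludes. The lemmas are proved in the Appendix. All logarithms are in base two unless indicated.

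## II. Prelude – Online Rounding on a Line

An agent with many children receives many values in each round but can forward only one. We view the values received in round $t$, suitably weighted, as a finitely supported probability measure $\mu_t$ on a linearly ordered set. The agent must immediately output a point $y_t$. Define
$$A_t=\mu_1+\dots+\mu_t,\qquad B_t=\delta_{y_1}+\dots+\delta_{y_t}.$$
We want $B_t$ to stay close to $A_t$ on every *upper set*, that is, on every set $[x,\infty)$ or $(x,\infty)$ and on the whole line.

**Example 1.** Let $\mu_t=\frac12\delta_0+\frac12\delta_1$ for all $t$. Forwarding the lower median of $\mu_t$ gives an error of $t/2$. Independent sampling gives an error of order $\sqrt t$.

Our rule chooses $y_t$ to be the smallest point in the support of $A_t$ for which
$$B_t(I)-\log\big(1+B_t(I)\big)\le A_t(I)\quad\text{for every interval } I. \tag{1}$$
The rule uses only the masses and the order of the points seen so far.

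**Lemma 1 (Online rounding).** *A point $y_t$ satisfying (1) always exists. Consequently, for every $t$ and every upper set $U$,*
$$|B_t(U)-A_t(U)|\le\log(1+t).$$

*Proof:* See Appendix A. ∎

## III. Problem Setup

Let $\mathcal G=([n],\mathcal E)$ be a connected undirected graph of diameter at most $D$. Agent $i$ knows $i,n,D,k,b$ and its score $s_i\in\{0,\dots,2^b-1\}$. In each synchronous round, it sends a string of $b$ bits to each neighbor. Local computation is free. Throughout, we assume
$$4\le D<n,\qquad 2\le k\le n/2,\qquad b\ge 8\log n. \tag{2}$$
Larger values of $k$ are handled by reversing the order. A message of $O(b)$ bits can be sent in $O(1)$ rounds, which we call a *step*.

To break ties, agent $i$ uses the *key* $\kappa_i=(s_i,i)$, written with $2b$ bits. The keys are distinct and are ordered lexicographically.

**Definition 1 (Round complexity).** An algorithm solves top-$k$ selection if every agent outputs whether its key is among the $k$ largest. Let $T_{\rm det}$ be the least number of rounds in which a deterministic algorithm does so on all such graphs and all scores. Define $T_{\rm rand}$ in the same way, allowing shared randomness and error probability $1/3$.

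**Definition 2 (Comparison-based algorithm).** An algorithm is comparison-based if it only stores, compares and forwards whole keys, and each message contains $O(1)$ keys and $O(\log n)$ other bits.

Our algorithms first build a breadth-first tree rooted at agent 1. This takes $O(D)$ rounds, as does a broadcast or a count on the tree.

### A. Background on Quantile Estimation

**Definition 3 ($\varepsilon$-estimate).** Let $\nu$ be the counting measure of a multiset of $N$ values. A finitely supported measure $\hat\nu$ is an $\varepsilon$-estimate of $\nu$ if $|\hat\nu(U)-\nu(U)|\le\varepsilon N$ for every upper set $U$.

The aggregate pinball loss of [1], at quantile level $p$, has right derivative $(1-p)N-\nu((x,\infty))$ at $x$. An $\varepsilon$-estimate therefore approximates the slope of this loss at all points at once. This is enough to localize any quantile.

**Lemma 2 (Pruning).** *Let $z$ be the $r$-th largest of the $N$ values. From the masses and the order of the support points of an $\varepsilon$-estimate, one can choose $\alpha$ and $\beta$, each a support point or $\pm\infty$, such that*
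$$\alpha\le z\le\beta\qquad\text{and}\qquad \nu((\alpha,\beta))\le4\varepsilon N.$$

*Proof:* See Appendix B. ∎

## IV. Analysis

We first remove the dependence on $n$. We then show how the root can obtain accurate estimates in $O(D)$ rounds.

### A. Reducing the Number of Candidates

**Lemma 3.** *In $O(D)$ rounds, a deterministic comparison-based algorithm finds a threshold $y$, which is a key or $-\infty$, such that the number of keys that are at least $y$ lies between $k$ and $k^2$.*

*Proof:* See Appendix C. ∎

### B. Pipelined Estimates

**Definition 4 (Stream).** Let $\nu$ be the counting measure of a multiset of $W$ values. A stream for $\nu$ consists of the *weight* $W$ and a sequence $y_1,\dots,y_m$. It represents the measure $\hat\nu=\frac Wm\sum_t\delta_{y_t}$. Its *error* is the largest value of $|\hat\nu(U)-\nu(U)|$ over upper sets $U$.

A single value has a constant stream with error zero. To *merge* streams $(y_{i,t})_{t\le m}$ of weights $W_i$, set $W=\sum_iW_i$ and apply the rule of Section II to
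$$\mu_t=\sum_i\frac{W_i}{W}\,\delta_{y_{i,t}}.$$
The output is a stream for the union of the multisets. By Lemma 1,
$$\text{output error}\ \le\ \text{sum of input errors}+W\,\frac{\log(1+m)}{m}. \tag{3}$$
Entry $t$ of the output depends only on the weights and on entries $1,\dots,t$ of the inputs. Merging thus causes no waiting.

**Lemma 4.** *Suppose that $N\ge2$ agents hold one value each, and let $0<\varepsilon\le1/8$. The root can deterministically obtain an $\varepsilon$-estimate in*

*(a) $O\big(D+\frac{D}{q\varepsilon}\log\frac D\varepsilon\big)$ rounds, if $q$ values can be sent in one step;*

*(b) $O\big(D+\frac{\log N}{\varepsilon}\log^2\frac{D\log N}{\varepsilon}\big)$ rounds, if one value can be sent in one step.*

*In both cases, the values are only compared and forwarded.*

*Proof:* See Appendix D. ∎

## V. Fast Distributed Selection

### A. Deterministic Selection

When $D$ is large, Lemma 4(b) gives a good estimate in $O(D)$ rounds. When $D$ is small, a link carries too few keys in that time. We therefore cut each key into $q$ blocks of $\lceil 2b/q\rceil$ bits, padding with zeros, and work on one block at a time. This multiplies the number of values per step by $q$, at the price of at most $q$ additional iterations.

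---

**Algorithm 1: Top-$k$ selection with parameters $q$ and $\varepsilon$**

1. Compute and broadcast the threshold $y$ of Lemma 3. The *candidates* are the keys that are at least $y$. Set $r=k$ and $j=1$.
2. While there is more than one candidate:
   - Let the value of each candidate be its $j$-th block. The root obtains an $\varepsilon$-estimate of these values.
   - The root broadcasts the pivots $\alpha,\beta$ of Lemma 2. They cut the line into at most five parts: the pivots themselves and the open intervals around them.
   - Count the candidates in each part. Keep only the part containing the $r$-th largest value, and subtract from $r$ the number of candidates in higher parts.
   - If the part kept is $\{\alpha\}$ or $\{\beta\}$, increase $j$ by one.
3. Broadcast the remaining key. An agent selects itself if its own key is at least this key.

---

**Theorem 1 (Deterministic upper bound).** *With suitable parameters, Algorithm 1 solves top-$k$ selection in*
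$$O\Big(D\Big\lceil\frac{\log k}{\log(D\log k)}\Big\rceil\Big)$$
*rounds. With $q=1$, it is comparison-based. In that case it can be run in $O(D\log D\log k)$ rounds for every $D$, and in $O_\eta(D\lceil\log_Dk\rceil)$ rounds if $D\ge(\log k)^{1+\eta}$ for a fixed $\eta>0$.*

*Proof:* Each iteration preserves two properties: the candidates share their first $j-1$ blocks, and the $k$-th largest key is the $r$-th largest candidate. This proves correctness.

Since the keys are distinct, $j$ increases at most $q$ times. By Lemma 2, every other iteration multiplies the number $N$ of candidates by at most $4\varepsilon$. Initially $N\le k^2$. Writing $\lambda=\log k$, the number of iterations is at most
$$q+\Big\lceil\frac{2\lambda}{\log(1/(4\varepsilon))}\Big\rceil. \tag{4}$$
Apart from the estimate, an iteration takes $O(D)$ rounds.

Suppose that $D\ge\lambda^{1+\eta}$. Take $q=1$ and $\varepsilon=D^{-\delta}/8$, where $\delta=\eta/(2+2\eta)$. Then $\log N\le2D^{1-2\delta}$, so Lemma 4(b) takes
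$$O(D+D^{1-\delta}\log^2D)=O_\eta(D)$$
rounds. By (4), there are $O_\eta(\lceil\lambda/\log D\rceil)$ iterations, which proves the last claim. With $\eta=1$, it also proves the first claim for $D\ge\lambda^2$, because then $\log(D\lambda)\le\frac32\log D$.

Suppose that $D<\lambda^2$. Take $q=\lceil\sqrt\lambda\,\rceil$ and $\varepsilon=\lambda^{-1/4}/8$. Any $q$ blocks occupy at most $2b+q\le3b$ bits, so Lemma 4(a) takes
$$O(D+D\lambda^{-1/4}\log\lambda)=O(D)$$
rounds. By (4), there are $O(\sqrt\lambda+\lambda/\log\lambda)=O(\lambda/\log\lambda)$ iterations. Since $\log(D\lambda)\le3\log\lambda$, the first claim follows.

Finally, take $q=1$ and $\varepsilon=1/8$ in Lemma 4(a). This gives $O(\lambda)$ iterations of $O(D\log D)$ rounds each. ∎

### B. Randomized Selection

Fingerprints [16] allow the root to sort many long keys without receiving them.

**Lemma 5.** *Suppose that at most $2b^{1/5}$ agents are marked. In $O(D)$ rounds, they can be numbered, and the root can learn the order of their keys with error probability $O(b^{-3/5})$.*

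*Proof:* See Appendix E. ∎

**Theorem 2 (Randomized upper bound).** *There is a zero-error algorithm whose expected number of rounds is $O(D\lceil\log k/\log(Db)\rceil)$. The same bound holds for $T_{\rm rand}$.*

*Proof:* If $b\le D$, or if $b$ is below a sufficiently large constant, then $\log(Db)=O(\log D)$ and Theorem 1 suffices.

Otherwise, let $m=\lfloor b^{1/5}\rfloor$ and $\varepsilon=m^{-1/3}$. Run Algorithm 1 with $q=1$ and the following estimate. Each of the $N$ candidates marks itself independently with probability $p=\min\{1,m/N\}$, and each marked key receives mass $1/p$. If more than $2m$ keys are marked, the iteration is skipped. If not, the root applies Lemma 5, chooses the pivots from the resulting order, and asks their holders for the two keys. It exchanges the pivots if they are out of order. The subsequent counts are exact, so the output is always correct.

By Chebyshev's inequality, an iteration is skipped with probability at most $1/m$. The errors $\hat\nu(U)-\nu(U)$ are the partial sums of independent centered variables of total variance $N(1-p)/p\le N^2/m$. By Kolmogorov's maximal inequality, the sample fails to be an $\varepsilon$-estimate with probability at most $1/(m\varepsilon^2)=m^{-1/3}$.

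Hence, with probability at least $1/2$, an iteration either leaves one candidate or multiplies $N$ by at most $4\varepsilon$. The expected number of iterations is $O(\lceil\log k/\log b\rceil)$, and $\log(Db)\le2\log b$. Stopping after three times the expected running time gives the bound on $T_{\rm rand}$. ∎

## VI. Complexity of Distributed Top-$k$ Selection

We begin with the elementary bound
$$T_{\rm det}\ge T_{\rm rand}\ge D. \tag{5}$$
Take a path with $D$ edges and attach all other agents to a middle vertex. Let the endpoints hold the $k$-th and $(k+1)$-th largest scores. In fewer than $D$ rounds, one endpoint cannot tell whether the other's score lies just above or just below its own.

### A. A Family of Hard Networks

Let $L=\lfloor D/2\rfloor-1\ge D/5$. Let $K=2^a\ge2L\log k$ be a power of two, to be chosen later, and set
$$R=\Big\lfloor\frac{\log k}{\log(2K)}\Big\rfloor,\qquad P=Ra+1,\qquad \ell=\Big\lfloor\frac b{2R}\Big\rfloor.$$
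The construction assumes $R\ge1$. Then $R\le P\le\log k$, and (2) gives $\ell\ge4$ and $\ell\ge b/(4R)$.

**Groups.** Consider an auxiliary complete $K$-ary tree of depth $R$. We call its vertices *cells*, and we index the children of each cell by $0,\dots,K-1$. Put $n_t=(2K-1)^{R-t}$. We form $P$ groups of agents.

- For $0\le t<R$ and $0\le j<a$, group $(t,j)$ has *level* $t$. It contains $2^jn_{t+1}$ agents for each cell of depth $t$.
- The *last group* has level $R$. It contains one agent for each leaf.

Since $n_t=(K-1)n_{t+1}+Kn_{t+1}$, exactly $n_t$ agents belong to the subtree of a cell of depth $t$. The groups contain $n_0\le k$ agents in total.

**Network.** Join a center to $P$ hubs by disjoint paths of $L$ edges, and attach the agents of each group to that group's hub. This uses $1+PL+n_0\le K+n_0\le2k\le n$ agents. Attach the remaining agents to the center. The diameter is at most $2L+2\le D$.

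**Scores.** A *labeling* $X$ assigns an $\ell$-bit label $x_v$ to every non-leaf cell $v$. Consider a cell reached along the path $v_0,\dots,v_t$ through the child indices $i_1,\dots,i_t$. Its *code* is the string
$$x_{v_0}\,i_1\,x_{v_1}\,i_2\cdots i_t\,x_{v_t},$$
where indices have $a$ bits and the final label is omitted if $t=R$.

Each group receives its own labeling. The score of an agent in the group consists of the bits $01$, the code of its cell padded with zeros to length $R(\ell+a)$, and its identifier. This takes at most $b/2+2\log n+2\le b$ bits.

The agents outside the groups have fixed distinct scores. Exactly $k-(n_0+1)/2$ of these scores begin with $11$, and the rest begin with $00$. The $k$-th largest score is therefore the median of the group scores.

The groups of level $t$ can steer this median to any child of a cell of depth $t$.

**Lemma 6 (Steering).** *Fix a root-to-leaf path $v_0,\dots,v_R$ with child indices $i_1,\dots,i_R$. Let $X$ be the labeling of the last group. Suppose that the labeling of each group $(t,j)$ agrees with $X$ at $v_0,\dots,v_{t-1}$. Suppose also that its label at $v_t$ is larger than $x_{v_t}$ if bit $j$ of $i_{t+1}$ is one, and smaller otherwise.*

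*Then the agent of $v_R$ holds the $k$-th largest score. In particular, the agent of child $i$ of $v_{R-1}$ is selected if and only if $i\ge i_R$.*

*Proof:* See Appendix F. ∎

Divide time into *epochs* of $L$ rounds. The *post* of a group in an epoch is the string of $Lb$ bits that its hub sends toward the center. A *board* lists the posts of all groups in an initial sequence of epochs.

**Lemma 7 (Latency).** *Fix a deterministic algorithm. The post of a group in epoch $e$, and the states of its agents at the end of that epoch, are determined by its labeling and the board of the first $e-1$ epochs.*

*Proof:* See Appendix G. ∎

Call a labeling *consistent* with a board for a given group if it reproduces each of that group's posts from the preceding epochs of the board. By Lemma 7 and induction, an input produces a board if and only if the labeling of every group is consistent with it.

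### B. Deterministic Lower Bound

When $b$ is large, a single message could list a pointer for every cell. The adversary therefore fixes no pointers in advance. It keeps a large set of labelings that the deeper groups have not yet distinguished, and it chooses a child only after seeing their next posts.

**Theorem 3.** *Under (2),*
$$T_{\rm det}=\Omega\Big(D\Big\lceil\frac{\log k}{\log(D\log k)}\Big\rceil\Big).$$

*Proof:* Let $K$ be the smallest power of two that is at least $16L\log^2k$. Then $\log(2K)=O(\log(D\log k))$. If $R=0$, the claim follows from (5). Otherwise, it suffices to show that $RL$ rounds are not enough. Our choice of $K$ gives
$$K\ge16PLR\ge4PLb/\ell. \tag{6}$$

Let $h_t$ be the number of non-leaf cells in the subtree of a cell of depth $t$, so that $h_t=1+Kh_{t+1}$. For $t=0,\dots,R-1$, we construct a path $v_0,\dots,v_t$, a board $\tau_t$ of $t$ epochs, fixed labelings for the groups of level below $t$, and a set $S_t$ of labelings. They will satisfy three conditions.

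1. The fixed labelings are consistent with $\tau_t$. Every member of $S_t$ is consistent with $\tau_t$ for every group of level at least $t$.
2. The members of $S_t$ agree at $v_0,\dots,v_{t-1}$. The fixed labelings satisfy the hypothesis of Lemma 6 for this path and every $X\in S_t$.
3. The members of $S_t$ have distinct restrictions to the subtree of $v_t$, and $\log|S_t|\ge\ell h_t-\ell/2$.

For $t=0$, let $S_0$ contain all labelings.

By condition 3, each value of $x_{v_t}$ occurs in at most
$$2^{\ell(h_t-1)}\le2^{-\ell/2}|S_t|\le|S_t|/4$$
members of $S_t$. Choose $X^-,X^+\in S_t$ with the smallest and the largest label at $v_t$. At least half of the members have a label strictly between these two. Call those members *interior*.

Suppose that $t\le R-2$. For each interior $X$, record $x_{v_t}$ and the posts that the groups of level above $t$ would make in epoch $t+1$, given the labeling $X$ and the board $\tau_t$. There are at most $2^{\ell+PLb}$ records. Let $S'$ be a largest set of interior members with the same record. Using $\ell/2+1\le PLb$ and (6),
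$$\begin{aligned}\log|S'|&\ge \ell h_t-\ell/2-1-\ell-PLb\\&\ge K\ell h_{t+1}-2PLb\\&\ge K(\ell h_{t+1}-\ell/2).\end{aligned}$$
A member of $S'$ is determined by its restrictions to the subtrees of the $K$ children of $v_t$. Hence some child, with index $i_{t+1}$, has at least $2^{\ell h_{t+1}-\ell/2}$ distinct restrictions. Let $v_{t+1}$ be this child, and let $S_{t+1}$ contain one member of $S'$ for each restriction.

Give group $(t,j)$ the labeling $X^+$ if bit $j$ of $i_{t+1}$ is one, and $X^-$ otherwise. Both labelings lie in $S_t$, so they are consistent with $\tau_t$. Extend $\tau_t$ by the posts of the groups whose labelings are now fixed and by the recorded posts of the other groups. Conditions 1–3 then hold for $t+1$.

At $t=R-1$, give the last group an interior labeling. Assigning $X^\pm$ to the groups of level $R-1$ as above, we can realize either $i_R=0$ or $i_R=1$. Both inputs produce the board $\tau_{R-1}$. By Lemma 7, the agents of the last group have the same states on both inputs after $RL$ rounds. By Lemma 6, the agent of child $0$ of $v_{R-1}$ must be selected on the first input and rejected on the second. The algorithm fails on one of them. ∎

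### C. Randomized Lower Bound

**Theorem 4.** *Under (2),*
$$T_{\rm rand}=\Omega\Big(D\Big\lceil\frac{\log k}{\log(Db)}\Big\rceil\Big).$$

*Proof:* Let $K$ be the smallest power of two that is at least $2^{17}Lb^5$, so that $\log(2K)=O(\log(Db))$. By (5), we may assume $R\ge1$. Put $\gamma=1/(40R)$. Since $P,R\le b$,
$$K\ge2PLb/\gamma^3. \tag{7}$$

Give each non-leaf cell $v$ an independent uniform pointer $\pi_v\in\{0,\dots,K-1\}$. At a cell $v$ of depth $t$, group $(t,j)$ uses the label $2$ if bit $j$ of $\pi_v$ is one, and the label $0$ otherwise. All other labels, including those of the last group, equal $1$. The inputs of the groups are independent. Lemma 6 applies to the path $V_0,\dots,V_R$ that follows the pointers from the root.

By averaging over the random choices of the algorithm, it suffices to show that every deterministic algorithm with $RL$ rounds errs on this distribution with probability greater than $1/3$.

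The *deficiency* of a random bit string is its length minus its entropy. It is nonnegative, and it is at least the sum of the deficiencies of disjoint substrings.

Let $\sigma_t$ consist of $V_t$ and the board of the first $t$ epochs. Fixing $\sigma_t$ imposes a separate condition on each group, so the inputs of the groups remain independent. Call a value of $\sigma_t$ *good* if, conditionally on it, the pointers in the subtree of $V_t$ have deficiency at most $\gamma^2$. The value $\sigma_0$ is good. Given a good value, Pinsker's inequality shows that $\pi_{V_t}$ is within total variation distance $\gamma$ of uniform.

Condition on a good $\sigma_t$, with $t\le R-2$. Let $Y$ list the posts in epoch $t+1$ of the groups of level above $t$. Let $d_i(y)$ be the deficiency, given $Y=y$, of the pointers in the subtree of child $i$ of $V_t$. Since $Y$ has at most $PLb$ bits,
$$\sum_i\mathbb E\,d_i(Y)\le\gamma^2+PLb\le2PLb.$$
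The pointer $\pi_{V_t}$ and the remaining posts of this epoch depend only on the groups of level at most $t$. They are therefore jointly independent of $Y$ and the deeper pointers. It follows that $\sigma_{t+1}$ is good exactly when $d_{\pi_{V_t}}(Y)\le\gamma^2$. By Markov's inequality and (7), this fails with probability at most
$$\gamma+\frac{2PLb}{K\gamma^2}\le2\gamma.$$
Thus $\sigma_{R-1}$ is good with probability at least $19/20$.

Given $\sigma_{R-1}$, Lemma 7 determines the output of the agent of child $K/2-1$ of $V_{R-1}$. That agent should be selected if and only if $\pi_{V_{R-1}}\le K/2-1$. For a good $\sigma_{R-1}$, this event has probability within $1/40$ of $1/2$. The error probability is therefore at least $\frac{19}{20}\cdot\frac{19}{40}>\frac13$. ∎

### D. Exact Order of Complexity

Combining Theorems 1–4 gives our main result.

**Theorem 5 (Round complexity of top-$k$ selection).** *Under (2), with absolute implied constants,*
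$$T_{\rm det}=\Theta\Big(D\Big\lceil\frac{\log k}{\log(D\log k)}\Big\rceil\Big),\qquad T_{\rm rand}=\Theta\Big(D\Big\lceil\frac{\log k}{\log(Db)}\Big\rceil\Big).$$
*The lower bounds hold even for distinct scores on a tree known to all agents.*

When messages are as precise as scores, refining the resolution or adding agents does not change the deterministic complexity, as long as (2) holds and $D$ and $k$ stay fixed. In particular, if $k\le D^{O(1)}$, selection takes $\Theta(D)$ rounds, the same order as a single broadcast.

The two complexities agree when $b\le(D\log k)^{O(1)}$. For longer scores, they can differ by an unbounded factor. For example, take $D=4$, $k=\lceil\log n\rceil$ and $b=\lceil8\log n\rceil$. Then $T_{\rm rand}=\Theta(1)$, whereas $T_{\rm det}=\Theta(\log\log n/\log\log\log n)$.

**Remark 1.** For the median with $D=(\log n)^{o(1)}$, our deterministic algorithm is asymptotically faster than the lower bound $\Omega(D\log_Dn)$ of [2]. There is no conflict, because the algorithm then cuts keys into blocks. Its comparison-based version meets that bound for constant $D$ and for $D\ge(\log n)^{1+\eta}$. In the remaining range, it is within a factor $O(\log^2D)=O((\log\log n)^2)$.

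## VII. Conclusion and Future Work

We have determined the deterministic and randomized round complexities of top-$k$ selection when a link carries one score's worth of bits per round. The deterministic algorithm merges quantile summaries without waiting, and the matching lower bound holds for every encoding of the messages.

Two questions remain. The first is the exact deterministic complexity of comparison-based selection when $D$ is unbounded but at most $(\log k)^{1+o(1)}$. The second concerns resources other than time. Unlike the method of [1], our algorithms use a spanning tree, store more than a constant number of values, and transmit scores or parts of scores. The lower bounds still apply to methods without these features, but we do not know whether such methods can attain them.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Write $g(u)=u-\log(1+u)$, and let $Y$ be the support of $A_t$. Condition (1) holds at time zero. If it holds at time $t-1$, then $A_t\ge A_{t-1}$ gives
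$$A_t(I)\ge g(B_{t-1}(I))\quad\text{for every interval }I. \tag{8}$$

Suppose that no point of $Y$ is an admissible choice of $y_t$. Then every point of $Y$ lies in an interval $I$ with
$$A_t(I)<g(B_{t-1}(I)+1). \tag{9}$$
Regard these intervals as subsets of $Y$. Choose a minimal subfamily $I_1,\dots,I_h$ that covers $Y$, ordered from left to right. By minimality, only consecutive intervals can intersect. Define
$$u_i=B_{t-1}(I_i),\qquad c_i=B_{t-1}(I_i\cap I_{i+1}),\qquad c_0=c_h=0.$$
The two overlaps contained in $I_i$ are disjoint, so
$$u_i+2\ge(1+c_{i-1})+(1+c_i)\ge2\sqrt{(1+c_{i-1})(1+c_i)}.$$
Together with (9), this gives
$$A_t(I_i)<u_i-\tfrac12\log(1+c_{i-1})-\tfrac12\log(1+c_i).$$
By (8), we also have $A_t(I_i\cap I_{i+1})\ge c_i-\log(1+c_i)$. In the inclusion–exclusion formula for $Y$, the logarithms cancel:
$$t=\sum_{i=1}^hA_t(I_i)-\sum_{i=1}^{h-1}A_t(I_i\cap I_{i+1})<\sum_{i=1}^hu_i-\sum_{i=1}^{h-1}c_i=t-1.$$
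This contradiction shows that $y_t$ exists.

For an upper set $U$, condition (1) gives $B_t(U)-A_t(U)\le\log(1+t)$. The complement of $U$ is also an interval, and both measures have mass $t$. This gives the bound in the other direction. ∎

### B. Proof of Lemma 2

Let $\alpha$ be the largest support point with $\hat\nu([\alpha,\infty))\ge r+\varepsilon N$, or $-\infty$ if there is none. If $\alpha$ is finite, then $\nu([\alpha,\infty))\ge r$, so $z\ge\alpha$. In either case, maximality gives $\hat\nu((\alpha,\infty))<r+\varepsilon N$, and hence
$$\nu((\alpha,\infty))<r+2\varepsilon N.$$

If $r\le\varepsilon N$, let $\beta=+\infty$. Otherwise, let $\beta$ be the largest support point with $\hat\nu([\beta,\infty))\ge r-\varepsilon N$. It exists because $\hat\nu$ has mass at least $N-\varepsilon N$. Maximality gives $\hat\nu((\beta,\infty))<r-\varepsilon N$, so $\nu((\beta,\infty))<r$ and $z\le\beta$. In both cases,
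$$\nu([\beta,\infty))\ge r-2\varepsilon N.$$

If $\alpha<\beta$, subtracting the two displayed bounds proves the lemma. If $\alpha=\beta$, the interval $(\alpha,\beta)$ is empty. ∎

### C. Proof of Lemma 3

Let $J=D+1$ and $\rho=k^{1/J}$. Each agent $v$ computes $y_{v,0}\ge\dots\ge y_{v,J}$, each a key or $-\infty$. Working upward from the leaves of the spanning tree, define
$$\begin{aligned}e_v(x)&=\mathbf 1(\kappa_v\ge x)+\sum_{u\text{ child of }v}c_u(x),\\ y_{v,j}&=\max\{x:e_v(x)\ge\rho^j\},\\ c_v(x)&=\max\{\rho^j:0\le j\le J,\ y_{v,j}\ge x\}.\end{aligned}$$
An empty maximum is $-\infty$ in the second line and $0$ in the third.

The condition $e_v(x)\ge\rho^j$ is unchanged if each $c_u$ is replaced by $\min\{c_u,\rho^j\}$. This truncated function is determined by $y_{u,0},\dots,y_{u,j}$. So an agent at depth $d$ can compute $y_{v,j}$ by comparisons and send it at step $D-d+j$. The procedure takes $O(D)$ rounds.

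Since $e_v(x)$ is either zero or at least one,
$$\min\{k,e_v(x)/\rho\}\le c_v(x)\le e_v(x).$$
Moreover, $c_v(x)=k$ whenever $c_u(x)=k$ for some child $u$. Let $N_v(x)$ count the keys in the subtree of $v$ that are at least $x$. Induction on the height $h$ of this subtree gives
$$\min\{k,N_v(x)/\rho^{h+1}\}\le c_v(x)\le N_v(x).$$

At the root, $\rho^{h+1}\le k$. Take $y=y_{1,J}$. If $y$ is finite, then $N_1(y)\ge c_1(y)=k$. If $y=-\infty$, all $n\ge k$ keys qualify. For every key $x>y$, we have $c_1(x)<k$, and hence $N_1(x)<k^2$. Thus fewer than $k^2$ keys exceed $y$, and at most one equals it. ∎

### D. Proof of Lemma 4

First, each agent $v$ learns the number $N_v$ of values in its subtree and reports it to its parent. Agents with $N_v=0$ send no streams. Each value starts as a constant stream of length $m$.

*(a)* Each agent merges its own stream, if it has one, with those of its children. A value takes part in at most $D+1$ merges. By (3), the error at the root is at most $(D+1)N\log(1+m)/m$. This is at most $\varepsilon N$ for some $m=O(\frac D\varepsilon\log\frac D\varepsilon)$.

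An agent at depth $d$ sends its $i$-th batch of $q$ entries at step $D-d+i$. It has received the corresponding batches of its children one step earlier. The number of steps is $O(D+m/q)$.

*(b)* Define the *class* of a stream of weight $W$ to be $\lfloor\log W\rfloor$. Each non-root agent $v$ processes its own stream and its incoming streams in increasing order of class. While it has two streams of class $j$, it merges them into one, which has class $j+1$. At most one stream of each class remains.

Let $Q=\lceil\log(8D/\varepsilon)\rceil$. The agent forwards the remaining streams whose class exceeds $\lfloor\log N_v\rfloor-Q$, and drops the others. The root adds the measures represented by all the streams that it holds.

The weight dropped at $v$ is at most $2^{2-Q}N_v$. Since $\sum_{v\ne1}N_v\le DN$, the total weight dropped is at most $\varepsilon N/2$. Every merge raises the class, so a value takes part in at most $\log N$ merges. By (3), the streams at the root have total error at most $N\log N\cdot\log(1+m)/m$. This is at most $\varepsilon N/2$ for some
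$$m=O\Big(\frac{\log N}{\varepsilon}\log\frac{\log N}{\varepsilon}\Big).$$
The root thus obtains an $\varepsilon$-estimate.

It remains to schedule the messages. Treat the weight of a stream as its entry $0$. An agent at depth $d$ sends entry $t$ of its stream of class $j$, tagged with $j$, at step
$$D-d+j+Qt.$$
The forwarded classes lie among $Q$ consecutive integers, so no two entries use the same link at the same step. The existence of this entry and its content depend only on entries $0,\dots,t$ of the streams of class at most $j$. The children send those entries at strictly earlier steps. The number of steps is $O(D+\log N+Qm)$, as required. ∎

### E. Proof of Lemma 5

Number the marked agents by counting them in every subtree and passing ranges of numbers down the tree. A table of $O(b)$ bits, with one row for each marked agent, can then be collected in $O(D)$ rounds by bitwise OR.

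Cut each key into $\lceil\sqrt b\,\rceil$ blocks of $\lceil2\sqrt b\,\rceil$ bits. The root broadcasts a prime chosen uniformly among the first $b^2$ primes, which has $O(\log b)$ bits. It collects the residues of all blocks of all marked keys modulo this prime. This table has $O(b^{7/10}\log b)$ bits.

The difference of two unequal blocks has $O(\sqrt b)$ prime divisors. There are $O(b^{9/10})$ pairs of blocks in the same position. So, except with probability $O(b^{-3/5})$, unequal blocks in the same position have unequal residues. In that event, the root knows the first position at which any two marked keys differ.

These positions are depths of branching vertices in the prefix tree of the residue strings, so there are fewer than $2b^{1/5}$ of them. The root broadcasts the positions and collects the corresponding blocks of every marked key. This second table has $O(b^{9/10})$ bits and determines the order of the keys. ∎

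### F. Proof of Lemma 6

Let $z$ be the score of the agent of $v_R$. Every other group agent belongs, for exactly one $t<R$, either to the cell $v_t$ or to the subtree of a child of $v_t$ other than $v_{t+1}$.

Consider an agent of group $(t,j)$ that belongs to $v_t$. Its score first differs from $z$ within the label of $v_t$. It exceeds $z$ exactly when bit $j$ of $i_{t+1}$ is one. Summing over $j$, these agents contribute $i_{t+1}n_{t+1}$ scores above $z$.

Now consider an agent in the subtree of child $i\ne i_{t+1}$ of $v_t$. Its level exceeds $t$, so its labeling agrees with $X$ at $v_0,\dots,v_t$. Its score therefore exceeds $z$ exactly when $i>i_{t+1}$. These agents contribute $(K-1-i_{t+1})n_{t+1}$ scores above $z$.

The number of group scores above $z$ is thus
$$\sum_{t=0}^{R-1}(K-1)n_{t+1}=\sum_{t=0}^{R-1}\frac{n_t-n_{t+1}}2=\frac{n_0-1}2.$$
Adding the $k-(n_0+1)/2$ large fixed scores gives $k-1$. The final claim holds because the scores of sibling leaves increase with the child index. ∎

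### G. Proof of Lemma 7

Call an agent a *relay* if it is neither a hub nor a member of a group. Relays have fixed scores, and the only messages that they receive from non-relays are the posts. Their states at the start of epoch $e$ are therefore determined by the board of the first $e-1$ epochs. By induction on $e$, the states of a hub and its group at that time are determined by this board and the group's labeling.

During the next $L$ rounds, an agent can be influenced only by the starting states of agents within distance $L$. For a hub or a member of its group, these are relays, that hub and members of that group. Their starting states are all determined, and so are the post and the states at the end of the epoch. ∎
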